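# The Pareto Frontier between Distortion and Utility in Fair Data Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data set is often repaired once, to make it independent of a sensitive variable, and then used for tasks that were unknown at the time of repair. The Wasserstein barycenter is the repair that moves the data least. Xu and Strohmer state that, for Gaussian groups, it is also optimal for every task. We determine how much of this can hold, for the barycenter or for any substitute. Let the group covariances lie between $B$ and $R^2B$, and allow a distortion of $1+\delta$ times the minimum. The largest fraction of the optimal fair utility that can be guaranteed for all linear tasks is of order $\delta^{\omega(R)}$, where $\omega(R)\in(0,1)$ is an explicit harmonic measure in a rectangle. More precisely: (1) the impossibility covers all nonlinear and randomized representations and needs only two groups; (2) the matching guarantee holds for any dimension, number of groups and condition number, and is attained by a semidefinite program; (3) at condition number $\kappa$, the barycenter itself retains a worst-case fraction of order $\kappa^{-\omega(R)}$.

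## 1 Introduction

The party that collects personal data is often not the party that trains models on it. If the collector releases features that are independent of a sensitive variable $Z$, then every later prediction from those features satisfies statistical parity. The remaining question is how to choose the release so that the predictions are also accurate.

A common answer is to move the data as little as possible, which leads to the Wasserstein barycenter of the group distributions [10, 11]. For a single known task, the barycenter of the *predictions* is the optimal fair predictor [7, 13]. Xu and Strohmer [20] propose to obtain this kind of optimality before training. They state that the barycenter $\bar X$ of the *features* generates the finest sigma-algebra among fair representations [20, Lemma 5.2]. They deduce that, for Gaussian groups, $\bar X$ and suitably rescaled labels solve their optimal representation problem [20, Theorem 5.1]. Since $\bar X$ does not depend on the label, one release would then have the least distortion and the greatest utility for every task.

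**Remark 1.1 (A planar counterexample).** Take two equally likely centered Gaussian groups with covariances
$$\Sigma_\pm=T_\pm\begin{pmatrix}1&0\\0&s\end{pmatrix}T_\pm,\qquad T_\pm=\begin{pmatrix}1&\pm\frac12\\ \pm\frac12&1\end{pmatrix}.$$
Let $Y$ be the second feature plus independent Gaussian noise. That feature has variance $s+\frac14$ in both groups, so releasing it alone is fair and loses nothing. By Lemma 2.2 below, no function of $\bar X$ explains more than $s$ of the variance of $Y$, however the labels are deformed. The two statements above therefore fail. The proof of the first treats an event of $\sigma(\bar X,Z)$ that is independent of $Z$ as an event of $\sigma(\bar X)$.

As $s\to0$, the groups in this example become extremely different in some directions. One may still hope that the two objectives are compatible up to a constant when the groups have comparable variances in every direction. The present work finds the trade-off between them under this assumption, with matching upper and lower bounds.

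### 1.1 Optimization Problems for a Task-Independent Representation

A *data model* has finitely many groups $z\in[k]$, with probabilities $w_z>0$ and features $X\mid Z=z\sim\mathcal N(0,\Sigma_z)$ in $\mathbb R^d$. It has *spread at most $R$* if
$$B\preceq\Sigma_z\preceq R^2B\qquad\text{for some }B\succ0\text{ and all }z.$$

A *fair representation* is a random vector $\tilde X\in\mathbb R^d$ that is computed from $(X,Z)$, possibly with extra randomness, and satisfies $\tilde X\perp Z$. Its *distortion* is $\mathbb E\|X-\tilde X\|^2$. The least possible distortion is denoted by $V^2$.

For a linear task $Y_\theta=\theta^TX$, the *utility* of $\tilde X$ is the variance explained by the best predictor built on it:
$$U(\theta;\tilde X):=\|Y_\theta\|_2^2-\|Y_\theta-\mathbb E(Y_\theta|\tilde X)\|_2^2 .$$
Adding independent noise to the label does not change this quantity, and training on deformed labels cannot improve on it. Let $U^*(\theta)$ be its supremum over fair representations. This is the utility of optimal fair post-processing. The *efficiency* of $\tilde X$ is
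$$\operatorname{eff}(\tilde X):=\inf_{\theta\ne0}\frac{U(\theta;\tilde X)}{U^*(\theta)}\in[0,1].$$

In the following problems, the infimum runs over data models of spread at most $R$, with any $d$, $k$ and $(w_z)$.

**Problem 1 (Worst-case Pareto frontier).** For $\delta\in[0,1]$, find
$$\mathcal E_R(\delta):=\inf\ \sup_{\tilde X}\big\{\operatorname{eff}(\tilde X):\ \tilde X\perp Z,\ \mathbb E\|X-\tilde X\|^2\le(1+\delta)V^2\big\}.$$

**Problem 2 (Worst-case efficiency of the barycenter).** For $\kappa\ge1$ and $\Sigma:=\sum_zw_z\Sigma_z$, find
$$\mathcal B_R(\kappa):=\inf\big\{\operatorname{eff}(\bar X):\ \operatorname{cond}(\Sigma)\le\kappa\big\}.$$

We prove that, for every $R>1$ and up to factors depending only on $R$,
$$\boxed{\ \mathcal E_R(\delta)\asymp\delta^{\omega(R)},\qquad \mathcal B_R(\kappa)\asymp\kappa^{-\omega(R)},\ }$$
where
$$\omega(R)=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{(2n+1)\cosh\frac{(2n+1)\pi^2}{2\log R}}. \tag{1}$$

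**Remark 1.2 (Interpretation of the exponent).** Start a Brownian motion at the center of a rectangle of width $2\log R$ and height $2\pi$. Then $\omega(R)$ is the probability of leaving through the top or the bottom. For example, $\omega(3)\approx0.03$, $\omega(10)\approx0.29$ and $\omega(e^\pi)=\frac12$.

Since $\omega(R)>0$, the barycenter can lose almost all the utility of a task even when the groups' standard deviations agree within one percent in every direction. On the other hand, $\omega(R)\sim\frac8\pi e^{-\pi^2/(2\log R)}$ as $R\downarrow1$. For similar groups, the guarantee therefore decays extremely slowly with the condition number.

### 1.2 Challenges and Contributions

Earlier work leaves three questions open.

1. **The size of the loss.** There is generally no single most informative signal independent of a sensitive variable [17]. Sohn, Lin and Song [16] argue that task-independent repair regularizes more than a given task requires. Neither work gives a rate for our problems. The impossibility results of Lechner et al. [12] concern distribution shift or equalized odds, whereas our distribution is fixed and known.

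2. **The frontier at exact parity.** The frontiers in [8, 20] trade accuracy against parity for one task. Ours keeps parity exact and trades distortion against accuracy on all tasks. If only the group means must agree, there is no such trade-off, because one affine map is optimal for every quadratic distortion [4].

3. **Directional bounds for the Gaussian barycenter.** Its covariance is bounded above by the arithmetic mean of the covariances, but need not be bounded below by their harmonic mean [5]. The lower bounds in [2, 5] concern eigenvalues. A bound on the smallest eigenvalue gives only $\mathcal B_R(\kappa)\gtrsim\kappa^{-1}$. In infinite dimensions, Zemel [21] shows that injective covariance operators can have a non-injective barycenter. This is the closest precedent we know for the collapse studied here.

Our contributions address these questions in turn.

1. Theorem 3.1 gives two groups and a task for which a fair predictor explains a fraction $1-O(\delta^{\omega})$ of the variance. Every fair representation within the distortion budget explains only $O(\delta^\omega)$. This covers every exactly fair approximation of the barycenter within that budget, however it is computed.

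2. Theorem 4.2 shows that the exponent is attained in every data model. Section 5 gives the algorithm.

3. Theorem 4.1 proves that the barycenter covariance dominates $c\,\kappa^{-\omega(R)}\Sigma$ in the Loewner order, and that the exponent is optimal. A reflection argument shows that many groups are no worse than two.

The exponent enters through the classical two-constants theorem [15], which also governs the ill-conditioning of analytic continuation [19]. What is new is its connection to transport, in both the example and the guarantee.

### 1.3 Setting and Notation

Fix $R>1$ and write $\omega=\omega(R)$. The letters $c,C$ denote positive constants that depend only on $R$ and may change from line to line. We do not optimize them. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. We set $\sigma_z(\theta)=(\theta^T\Sigma_z\theta)^{1/2}$.

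For two groups, spread at most $R$ is equivalent to $R^{-2}\Sigma_1\preceq\Sigma_2\preceq R^2\Sigma_1$. To obtain $B$, diagonalize both matrices by one congruence and take the entrywise minimum.

### 1.4 Paper Organization

Section 2 collects the tools from transport and complex analysis. Section 3 constructs the example. Section 4 proves the matching guarantees and solves both problems. Section 5 describes the algorithm. The appendix proves the preliminary lemmas.

## 2 Preliminaries on Optimal Transport and Harmonic Measure

### 2.1 Fair Representations as Couplings

For a coupling $(X_z)_z$ of the laws $\mathcal N(0,\Sigma_z)$, put $X^{\rm av}=\sum_zw_zX_z$. Let $\mathcal S$ be the set of all covariance matrices of such averages.

The set $\mathcal S$ is a linear image of the set of positive semidefinite block matrices with diagonal blocks $\Sigma_z$. Hence it is compact and convex, and each of its elements arises from a Gaussian coupling. By Jensen's inequality, $S\preceq\Sigma$ for $S\in\mathcal S$.

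**Lemma 2.1 (Reduction to covariances).**

(a) For each $S\in\mathcal S$ there is a fair representation with distortion $\operatorname{tr}(\Sigma-S)$ and $U(\theta;\tilde X)=\theta^TS\theta$ for all $\theta$.

(b) For each fair representation there is $S\in\mathcal S$ such that the distortion is at least $\operatorname{tr}(\Sigma-S)$ and $U(\theta;\tilde X)\le\theta^TS\theta$ for all $\theta$.

(c) $U^*(\theta)=\big(\sum_zw_z\sigma_z(\theta)\big)^2$. In particular, $R^{-2}\theta^T\Sigma\theta\le U^*(\theta)\le\theta^T\Sigma\theta$.

*Proof.* See Appendix A. ∎

### 2.2 The Gaussian Barycenter

The equation $S=\sum_zw_z(S^{1/2}\Sigma_zS^{1/2})^{1/2}$ has a positive definite solution $\bar S$, which is the covariance of the barycenter [1, Theorem 6.1]. Equivalently, there are matrices $T_z\succ0$ with
$$T_z\bar ST_z=\Sigma_z,\qquad\sum_zw_zT_z=I. \tag{2}$$
The barycenter representation is $\bar X=T_Z^{-1}X$. For Gaussian groups it equals the independent pseudo-barycenter of [20].

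**Lemma 2.2 (Optimality and stability).** Let $\bar S\succ0$ and $T_z\succ0$ satisfy (2).

(a) $R^{-1}I\preceq T_z\preceq RI$.

(b) $\bar S$ is the unique maximizer of the trace on $\mathcal S$. Moreover, $U(\theta;\bar X)=\theta^T\bar S\theta$, and $\bar X$ has distortion
$$V^2=\operatorname{tr}(\Sigma-\bar S)=\sum_zw_z\|\bar S^{1/2}(T_z-I)\|_F^2 .$$

(c) Every fair representation with distortion at most $(1+\delta)V^2$ satisfies
$$U(\theta;\tilde X)^{1/2}\le(\theta^T\bar S\theta)^{1/2}+\sqrt{R\delta}\,V\|\theta\|.$$

*Proof.* See Appendix A. Part (c) rests on a variance inequality of the type used in [6]. ∎

### 2.3 Harmonic Measure of the Slit Annulus

Let
$$\Lambda=[R^{-1},R],\qquad\Omega=\{\zeta\in\mathbb C:R^{-1}<|\zeta|<R\}\setminus\Lambda .$$
The boundary of $\Omega$ consists of two circles and the slit $\Lambda$. Let $\nu$ be the harmonic measure of $\Omega$ seen from $-1$.

The exponential maps the rectangle $(-\log R,\log R)\times(0,2\pi)$ conformally onto $\Omega$. It sends the center to $-1$ and both horizontal sides onto $\Lambda$. Separation of variables in the rectangle gives $\nu(\Lambda)=\omega$, with $\omega$ as in (1). On each side, the harmonic measure of the rectangle is dominated by that of the supporting half-plane. Hence $\nu$ has density at most $C$ with respect to arc length.

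**Lemma 2.3 (Sub-mean inequality).** If $\psi\not\equiv0$ is a rational function whose finite poles lie in $[0,\infty)$, then
$$\log|\psi(-1)|\le\int\log|\psi|\,d\nu .$$

*Proof.* See Appendix A. ∎

We also use three classical theorems.

- **Weak-type inequality** (Kolmogorov, Loomis; see [9, 14]). Let $\tau$ be a complex measure on a circle or a line. Let $f$ be the boundary value, from either side, of its Cauchy transform $\int(y-\zeta)^{-1}d\tau(y)$. Then $\{|f|>t\}$ has length at most $C\|\tau\|/t$.

- **Unitary dilation** (Sz.-Nagy; see [18]). If $A$ is a contraction on a Hilbert space and $u,v$ are vectors, there is a measure $\tau$ on the unit circle with $\|\tau\|\le\|u\|\|v\|$ and $\langle A^nv,u\rangle=\int y^nd\tau(y)$ for all $n\ge0$.

- **Positive quadrature** (Tchakaloff; see [3]). Given a finite positive measure on a compact interval and $n$ continuous real functions, some positive measure on that interval with at most $n$ atoms has the same $n$ integrals.

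Suppose that $\Gamma$ is one of the three pieces of $\partial\Omega$, and that $f$ is as in the first theorem, with $\|\tau\|\le a$. Since $\nu$ has bounded density,
$$\int_\Gamma\log^+\frac{|f|}{a}\,d\nu=\int_1^\infty\nu\big(\Gamma\cap\{|f|>at\}\big)\frac{dt}t\le C. \tag{3}$$

## 3 A Task Lost by Every Representation of Nearly Least Distortion

In our example, the features of the first group are noisy samples $F(x_j)$ of a random analytic function at points $x_j$ of the slit. The features of the second group are distributed as those of the first, with the $j$th coordinate multiplied by $x_j$. The task is to extrapolate the function to $-1$. The barycenter replaces $F(\zeta)$ and $\zeta F(\zeta)$ by $\frac{1+\zeta}2F(\zeta)$, which vanishes at exactly that point.

### 3.1 Extrapolation from Few Nodes

Let $\mathcal H$ be the Hilbert space of real Laurent series $F=\sum_{l\in\mathbb Z}a_l\zeta^l$ with
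$$\|F\|^2=\sum_lR^{2|l|}a_l^2<\infty.$$
For real $x$ with $R^{-1}<|x|<R$, we have $F(x)=\langle F,K_x\rangle$, where
$$K(x,y):=\langle K_x,K_y\rangle=\sum_{l\in\mathbb Z}R^{-2|l|}(xy)^l=\frac{(R^4-1)\,xy}{(R^2-xy)(R^2xy-1)} .$$
Multiplication by $\zeta$ defines an operator $\mathcal M$ on $\mathcal H$ with
$$\|\mathcal M^{\pm1}\|\le R,\qquad\mathcal M^*K_x=xK_x. \tag{4}$$

**Lemma 3.1 (Extrapolation lemma).** For all sufficiently small $\delta>0$ there are $d\le C\log^2(1/\delta)$ nodes $x_j\in(R^{-1},R)$, weights $m_j>0$, a vector $\theta\in\mathbb R^d$ and an element $r\in\mathcal H$ such that
$$\sum_jm_jK(x_j,x_j)\le R,\qquad\sum_j\theta_j\sqrt{m_j}\,K_{x_j}=K_{-1}-r,\qquad\|r\|^2+\delta\|\theta\|^2\le C\delta^\omega .$$

*Proof.* Put $\eta=1/\log(1/\delta)$ and assume $\eta<\log R$. Let
$$\Lambda_\eta=[e^\eta/R,\ Re^{-\eta}],\qquad\rho(x)=1/K(x,x)\le1.$$
Then $F(x)^2\rho(x)\le\|F\|^2$ in the interior of $\Lambda$. Since $\nu$ has bounded density, $\log\rho$ is $\nu$-integrable on $\Lambda$, and $\nu(\Lambda_\eta)\ge\omega-C\eta$.

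*Step 1: a weighted two-constants inequality.* Define $h$ on $\partial\Omega$ to be $1$ on the circles, $\rho$ on $\Lambda\setminus\Lambda_\eta$, and $\rho/\delta$ on $\Lambda_\eta$. Then
$$-\int\log h\,d\nu\le\nu(\Lambda_\eta)\log\delta+C\le\omega\log\delta+C .$$
For a nonzero Laurent polynomial $F$, Lemma 2.3 and Jensen's inequality give
$$\log F(-1)^2\le\int\log(|F|^2h)\,d\nu-\int\log h\,d\nu\le\log\int|F|^2h\,d\nu+\omega\log\delta+C .$$
By Parseval's identity, the circles contribute at most $C\|F\|^2$ to the last integral. The set $\Lambda\setminus\Lambda_\eta$ contributes at most $\|F\|^2$. Therefore
$$F(-1)^2\le C\delta^\omega\Big(\|F\|^2+\delta^{-1}\int_{\Lambda_\eta}F^2\rho\,dx\Big). \tag{5}$$
By density, (5) holds for all $F\in\mathcal H$.

*Step 2: discretization.* Let $n=\lceil\log^2(1/\delta)\rceil$, and let $F_n$ be the part of $F$ with $|l|\le n$. On $\Lambda_\eta$, the Cauchy–Schwarz inequality gives
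$$|F-F_n|^2\le\|F\|^2\sum_{|l|>n}e^{-2\eta|l|}\le\|F\|^2\,\frac{e^{-2\eta n}}\eta\le\delta\|F\|^2 .$$
Choose a positive quadrature $\sum_jm_j\delta_{x_j}$ for $\rho\,dx$ on $\Lambda_\eta$ that is exact for $K(x,x)$ and for $x^l$ with $|l|\le2n$. It has $d\le4n+2$ nodes, and
$$\sum_jm_j\le\sum_jm_jK(x_j,x_j)=|\Lambda_\eta|\le R.$$
Since it is exact for $F_n^2$,
$$\int_{\Lambda_\eta}F^2\rho\,dx\le2\sum_jm_jF_n(x_j)^2+2R\delta\|F\|^2\le4\sum_jm_jF(x_j)^2+6R\delta\|F\|^2 .$$
Thus (5) holds with the integral replaced by $\sum_jm_jF(x_j)^2$.

*Step 3: duality.* Embed $\mathcal H$ in $\mathcal H\oplus\mathbb R^d$ by
$$F\mapsto\Big(F,\ \delta^{-1/2}\big(\sqrt{m_j}F(x_j)\big)_j\Big).$$
By Step 2, the functional $F\mapsto F(-1)$ has squared norm at most $C\delta^\omega$ on the image. The Riesz theorem represents it by a pair $(r,y)$ with $\|r\|^2+\|y\|^2\le C\delta^\omega$. Set $\theta=\delta^{-1/2}y$. ∎

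### 3.2 The Two Groups

**Theorem 3.1 (Impossibility for all fair representations).** For all sufficiently small $\delta>0$ there is a data model with two equally likely groups, spread at most $R$, dimension $d\le C\log^2(1/\delta)$ and $\operatorname{cond}(\Sigma)\le C/\delta$, together with a task $\theta$, such that
$$U^*(\theta)\ge(1-C\delta^\omega)\operatorname{Var}(Y_\theta),$$
while every fair representation with distortion at most $(1+\delta)V^2$ satisfies
$$U(\theta;\tilde X)\le C\delta^\omega\operatorname{Var}(Y_\theta).$$
In particular, every such representation has $\operatorname{eff}(\tilde X)\le C\delta^\omega$.

*Proof.* Take $x_j,m_j,\theta,r$ from Lemma 3.1. Let $D=\operatorname{diag}(x_j)$ and
$$\Sigma_1=\big[\sqrt{m_im_j}\,K(x_i,x_j)\big]_{i,j}+\delta I,\qquad\Sigma_2=D\Sigma_1D .$$
For $\beta\in\mathbb R^d$, put $\ell_\beta=\sum_j\beta_j\sqrt{m_j}K_{x_j}$. By (4), $\ell_{D\beta}=\mathcal M^*\ell_\beta$, and so
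$$\beta^T\Sigma_1\beta=\|\ell_\beta\|^2+\delta\|\beta\|^2,\qquad\beta^T\Sigma_2\beta=\|\mathcal M^*\ell_\beta\|^2+\delta\|D\beta\|^2 .$$
Since $\|\mathcal M^{\pm1}\|\le R$ and $\|D^{\pm1}\|\le R$, the spread is at most $R$.

Next, $\operatorname{tr}\Sigma_1\le R+\delta d\le C$, which gives $V^2\le\operatorname{tr}\Sigma\le C$. As $\Sigma\succeq\frac\delta2I$, we also have $\operatorname{cond}(\Sigma)\le C/\delta$.

The matrices
$$\bar S=\tfrac14(I+D)\Sigma_1(I+D),\qquad T_1=2(I+D)^{-1},\qquad T_2=2D(I+D)^{-1}$$
satisfy (2). Since $(I+\mathcal M^*)K_{-1}=0$ and $\ell_\theta=K_{-1}-r$,
$$4\,\theta^T\bar S\theta=\|(I+\mathcal M^*)r\|^2+\delta\|(I+D)\theta\|^2\le C\delta^\omega .$$
For every representation within the budget, Lemma 2.2(c) now gives
$$U(\theta;\tilde X)\le2\,\theta^T\bar S\theta+2RV^2\delta\|\theta\|^2\le C\delta^\omega .$$

On the other hand, $\sigma_1(\theta)\ge\|K_{-1}\|-\|r\|\ge\frac12$ for small $\delta$, so $\operatorname{Var}(Y_\theta)\ge\frac18$. Finally, Lemma 2.1(c) and the triangle inequality give
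$$\operatorname{Var}(Y_\theta)-U^*(\theta)=\tfrac14\big(\sigma_1(\theta)-\sigma_2(\theta)\big)^2\le\tfrac14\|\Sigma_1^{1/2}(\theta+D\theta)\|^2=\theta^T\bar S\theta\le C\delta^\omega .$$
Both claims follow. ∎

**Remark 3.1 (Simplicity and size of the example).** The transport maps are diagonal, so the repair only rescales each feature within each group.

The dimension cannot be reduced below order $\log(1/\delta)$. In any data model, some $T_z$ has trace at most $d$, and hence determinant at most $1$. Thus $\det\bar S\ge\det\Sigma_z\ge\det B$. Together with $\bar S\preceq\Sigma\preceq R^2B$, this gives $\bar S\succeq R^{-2d}\Sigma$, and therefore $\operatorname{eff}(\bar X)\ge R^{-2d}$.

## 4 Harmonic Measure Characterization of the Pareto Frontier

We now show that no data model is worse than this example by more than a constant. We first encode all groups in one matrix $G$ that behaves like $\mathcal M$. An estimate for its resolvent then yields an inequality for the barycenter, from which both guarantees follow.

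### 4.1 Reduction from Many Groups to Two

Fix a data model of spread at most $R$. Define
$$\mathbf S=I_k\otimes\bar S,\qquad\mathbf T=\operatorname{diag}(T_1,\dots,T_k),\qquad J=\big(\sqrt{w_1}I,\dots,\sqrt{w_k}I\big)^T\in\mathbb R^{kd\times d}.$$
Since $J^TJ=I$, the matrix $H=2JJ^T-I$ is an orthogonal reflection. Set
$$\mathbf T'=H\mathbf TH,\qquad G=\mathbf S^{1/2}\mathbf T'\mathbf T^{-1}\mathbf S^{-1/2}.$$
Averaging a matrix with its reflection is the standard way of extracting diagonal blocks. Here it turns the average over $k$ groups into an average of two matrices.

**Lemma 4.1 (Reflection lemma).**

(a) $\|G^{\pm1}\|\le R$.

(b) $G=PNP^{-1}$, where $P=\mathbf S^{1/2}\mathbf T^{1/2}$ and $N=\mathbf T^{-1/2}\mathbf T'\mathbf T^{-1/2}$. The matrix $N$ is symmetric with spectrum in $\Lambda$.

(c) $(\mathbf T+\mathbf T')J=2J$.

(d) $\|\mathbf S^{1/2}(\mathbf T-\mathbf T')\|_F\le4V$ and $\|\mathbf S^{1/2}(\mathbf T-\mathbf T')\|\le R\|\bar S\|^{1/2}$.

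*Proof.* The reflection $H$ commutes with $\mathbf S$ and with $\mathbf B=I_k\otimes B$. The matrix $\mathbf{TST}=\operatorname{diag}(\Sigma_z)$ lies between $\mathbf B$ and $R^2\mathbf B$. Hence so does $\mathbf T'\mathbf S\mathbf T'=H\mathbf{TST}H$. Since $G$ maps $\mathbf S^{1/2}\mathbf Tx$ to $\mathbf S^{1/2}\mathbf T'x$, part (a) follows.

The factorization in (b) is immediate. The spectrum of $N$ is positive because $N\succ0$, and it lies in $\Lambda$ by (a).

By (2), $J^T\mathbf TJ=I$. Since $HJ=J$,
$$(\mathbf T+\mathbf T')J=(I+H)\mathbf TJ=2JJ^T\mathbf TJ=2J,$$
which is (c).

Expanding $H\mathbf TH$ gives $\mathbf T-\mathbf T'=2(J\Delta^T+\Delta J^T)$, where $\Delta=(\mathbf T-I)J$. Both $\mathbf S^{1/2}J\Delta^T$ and $\mathbf S^{1/2}\Delta J^T$ have squared Frobenius norm $\sum_zw_z\|\bar S^{1/2}(T_z-I)\|_F^2=V^2$. This proves the first bound in (d). The second follows from $0\preceq\mathbf T,\mathbf T'\preceq RI$. ∎

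### 4.2 An Interpolation Inequality for the Barycenter

The next lemma treats several tasks at once, as the columns of a matrix. This is what later removes the dependence on dimension.

**Lemma 4.2 (Interpolation lemma).** Let $\Theta\ne0$ be a real matrix with $d$ rows. Put
$$\sigma=\|\Sigma^{1/2}\Theta\|_F,\qquad\bar\sigma=\|\bar S^{1/2}\Theta\|_F,\qquad b=\min\big\{V\|\Theta\|,\ \|\bar S\|^{1/2}\|\Theta\|_F\big\}.$$
Then
$$\sigma\le C\,\bar\sigma^{\,1-\omega}(\bar\sigma+b)^\omega .$$

*Proof.* Let $u=\mathbf S^{1/2}\mathbf TJ\Theta$ and $v=(I+G)u$. By Lemma 4.1(c), $v=2\mathbf S^{1/2}J\Theta$. Hence $\|u\|_F=\sigma$ and $\|v\|_F=2\bar\sigma$. The rational function
$$\psi(\zeta)=\operatorname{tr}\big(u^T(G-\zeta)^{-1}v\big)$$
has its poles in $\Lambda$, and $\psi(-1)=\sigma^2$. We bound it on each piece of $\partial\Omega$.

*The circles.* Apply the dilation theorem to left multiplication by $G/R$, with the Frobenius inner product. It gives a measure $\tau$ on $|y|=R$ with $\|\tau\|\le2\sigma\bar\sigma$ and
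$$\operatorname{tr}(u^TG^nv)=\int y^n\,d\tau(y)\qquad(n\ge0).$$
Comparing power series shows that $\psi$ is the Cauchy transform of $\tau$ on $|\zeta|>R$.

The same argument for $G^{-1}/R$ gives a measure $\tau'$ on $|y|=1/R$ with the same bound and $\operatorname{tr}(u^TG^{-n}v)=\int y^{-n}d\tau'(y)$. Thus $\psi$ is the Cauchy transform of $\tau'$ on $|\zeta|<1/R$. The two circles have total $\nu$-mass $1-\omega$, so (3) yields
$$\int_{\partial\Omega\setminus\Lambda}\log|\psi|\,d\nu\le(1-\omega)\log(\sigma\bar\sigma)+C. \tag{6}$$

*The slit.* We have $(1-\zeta)(G-\zeta)^{-1}=I+(I-G)(G-\zeta)^{-1}$. Moreover,
$$(I-G)P=\mathbf S^{1/2}(\mathbf T-\mathbf T')\mathbf T^{-1/2},\qquad P^{-1}v=2\mathbf T^{-1/2}J\Theta .$$
It follows that
$$(1-\zeta)\psi(\zeta)=\operatorname{tr}(u^Tv)+\chi(\zeta),\qquad\chi(\zeta)=\operatorname{tr}\big((N-\zeta)^{-1}L\big),$$
where
$$L=2\,\mathbf T^{-1/2}J\,\Theta\,u^T\,\mathbf S^{1/2}(\mathbf T-\mathbf T')\,\mathbf T^{-1/2}.$$

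Apply Hölder's inequality to $L$, measuring $u$ in the Frobenius norm. Of the two factors $\Theta$ and $\mathbf S^{1/2}(\mathbf T-\mathbf T')$, either may be measured in the Frobenius norm and the other in the operator norm. Lemmas 2.2(a) and 4.1(d) then give $\|L\|_1\le C\sigma b$.

Let $(e_j)$ be an orthonormal eigenbasis of $N$, with eigenvalues $t_j$. Then
$$\chi(\zeta)=\sum_j\frac{e_j^TLe_j}{t_j-\zeta},\qquad\sum_j|e_j^TLe_j|\le\|L\|_1\le C\sigma b .$$
So $\chi$ is the Cauchy transform of a measure on the real line of total variation at most $C\sigma b$. With $a=\sigma(\bar\sigma+b)$, we have $|\operatorname{tr}(u^Tv)|\le2a$, and therefore
$$\log|\psi|\le\log a+\log3+\log^+\frac{|\chi|}a-\log|1-\zeta| .$$
The last term is $\nu$-integrable on $\Lambda$. By (3),
$$\int_\Lambda\log|\psi|\,d\nu\le\omega\log\big(\sigma(\bar\sigma+b)\big)+C. \tag{7}$$

Lemma 2.3, (6) and (7) give $\sigma^2\le C(\sigma\bar\sigma)^{1-\omega}\big(\sigma(\bar\sigma+b)\big)^\omega$. Dividing by $\sigma$ completes the proof. ∎

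This already solves Problem 2.

**Theorem 4.1 (Sharp efficiency of the barycenter).** Every data model of spread at most $R$ satisfies
$$\bar S\succeq c\operatorname{cond}(\Sigma)^{-\omega}\,\Sigma .$$
Moreover, $c\kappa^{-\omega}\le\mathcal B_R(\kappa)\le C\kappa^{-\omega}$ for all $\kappa\ge1$.

*Proof.* Apply Lemma 4.2 to a single column $\theta$. Then $b\le\|\bar S\|^{1/2}\|\theta\|\le\operatorname{cond}(\bar S)^{1/2}\bar\sigma$, so
$$\theta^T\Sigma\theta\le C\operatorname{cond}(\bar S)^{\omega}\,\theta^T\bar S\theta .$$
Since $\bar S=T_1^{-1}\Sigma_1T_1^{-1}$, we have $\operatorname{cond}(\bar S)\le R^4\operatorname{cond}(\Sigma_1)\le R^8\operatorname{cond}(\Sigma)$. This proves the matrix inequality. The lower bound on $\mathcal B_R$ follows from Lemmas 2.1(c) and 2.2(b).

For large $\kappa$, the upper bound is Theorem 3.1 with $\delta=C/\kappa$. For bounded $\kappa$, it follows from $\operatorname{eff}\le1$. ∎

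### 4.3 The Frontier

To remove the condition number, we use the minimax theorem. For each weighted collection of tasks, we take the barycenter in a metric that gives those tasks slightly more weight. We then mix it with the original barycenter.

**Theorem 4.2 (Power law for the Pareto frontier).** For every $R>1$ and every $\delta\in[0,1]$,
$$c\,\delta^{\omega(R)}\le\mathcal E_R(\delta)\le C\,\delta^{\omega(R)} .$$

*Proof.* Theorem 3.1 gives the upper bound for small $\delta>0$. It extends to $\delta=0$ by monotonicity, and to the remaining $\delta$ because $\operatorname{eff}\le1$.

For the lower bound, fix a data model and $\delta\in(0,1]$. If $V=0$, then $\bar S=\Sigma$ and $\operatorname{eff}(\bar X)=1$. Assume $V>0$, and define the compact convex sets
$$\mathcal S_\delta=\{S\in\mathcal S:\operatorname{tr}(\bar S-S)\le\delta V^2\},\qquad\mathcal Q=\{Q\succeq0:\operatorname{tr}(Q\Sigma)=V^2\}.$$
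We claim that
$$\text{for each }Q\in\mathcal Q\text{ there is }S\in\mathcal S_\delta\text{ with }\operatorname{tr}(QS)\ge c\,\delta^\omega V^2. \tag{8}$$

Let $t=\delta^{1-\omega}\le1$ and $M=(I+tQ)^{1/2}$. The features $MX$ form another data model of spread at most $R$, whose set of coupling covariances is $M\mathcal SM$. Write its barycenter covariance as $MS_QM$ and its least distortion as $V_Q^2$. By Lemma 2.2(b), $S_Q$ maximizes $\operatorname{tr}(M^2S)$ over $\mathcal S$.

Put $e=\operatorname{tr}(QS_Q)/V^2\in(0,1]$. Comparing $S_Q$ with $\bar S$ gives
$$\operatorname{tr}(\bar S-S_Q)\le t\operatorname{tr}\big(Q(S_Q-\bar S)\big)\le t\,e\,V^2 \tag{9}$$
and
$$V_Q^2\le\operatorname{tr}\big(M^2(\Sigma-\bar S)\big)\le V^2+tV^2\le2V^2 .$$

Apply Lemma 4.2 to the new data model with $\Theta=M^{-1}Q^{1/2}$. Here $\sigma^2=V^2$, $\bar\sigma^2=eV^2$ and $\|\Theta\|^2\le1/t$. Hence $b\le V\sqrt{2/t}$, and
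$$1\le C\,e^{(1-\omega)/2}\big(\sqrt e+\sqrt{2/t}\big)^\omega\le C\,e^{(1-\omega)/2}\,t^{-\omega/2}.$$
Thus $e\ge c_0t^{\omega/(1-\omega)}=c_0\delta^\omega$ for a constant $c_0\in(0,1]$ depending only on $R$.

Let $p=c_0\delta^\omega/e\le1$ and $S=(1-p)\bar S+pS_Q\in\mathcal S$. By (9),
$$\operatorname{tr}(\bar S-S)\le p\,t\,e\,V^2=c_0\delta V^2,\qquad\operatorname{tr}(QS)\ge p\,e\,V^2=c_0\delta^\omega V^2 .$$
This proves (8).

The function $\operatorname{tr}(QS)$ is bilinear, so the minimax theorem gives one $S\in\mathcal S_\delta$ that satisfies (8) for all $Q\in\mathcal Q$. Taking $Q$ of rank one shows that
$$S\succeq c_0\delta^\omega\,\Sigma. \tag{10}$$
By Lemma 2.1(a) and (c), the corresponding representation has distortion at most $(1+\delta)V^2$ and efficiency at least $c_0\delta^\omega$. ∎

**Remark 4.1 (The collapse is caused by the distortion budget).** Without a budget, a constant efficiency is always available. Change coordinates so that $B=I$, and release the whitened features $\tilde X=\Sigma_Z^{-1/2}X$.

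For a unit vector $\theta$, the relation $(\Sigma_z^{1/2}-I)(RI-\Sigma_z^{1/2})\succeq0$ gives the Kantorovich inequality
$$(1+R)\,\theta^T\Sigma_z^{1/2}\theta\ge\sigma_z(\theta)^2+R\ge2\sqrt R\,\sigma_z(\theta).$$
Since $U(\theta;\tilde X)=\|\sum_zw_z\Sigma_z^{1/2}\theta\|^2$, we obtain $\operatorname{eff}(\tilde X)\ge4R/(1+R)^2$. For $R=2$, whitening thus always retains $8/9$ of the optimal fair utility, while the guarantee for the barycenter, over all condition numbers, is zero.

## 5 Algorithm Design

The matrix in (10) is found by one semidefinite program, which does not need to know $R$ or $\omega$.

> **Algorithm 1: Fair Representation under a Distortion Budget**
>
> **Input:** covariances $\Sigma_z$, weights $w_z$, tolerance $\delta$.
>
> **Step 1.** For a block matrix $\Gamma\succeq0$ with $\Gamma_{zz}=\Sigma_z$, write $S(\Gamma)=\sum_{z,z'}w_zw_{z'}\Gamma_{zz'}$. Compute $V^2=\min_\Gamma\operatorname{tr}(\Sigma-S(\Gamma))$.
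>
> **Step 2.** Over such $\Gamma$, maximize $\alpha$ subject to $S(\Gamma)\succeq\alpha\Sigma$ and $\operatorname{tr}(\Sigma-S(\Gamma))\le(1+\delta)V^2$.
>
> **Step 3.** Put $S=S(\Gamma)$ and $A_z=\big(\sum_{z'}w_{z'}\Gamma_{z'z}\big)\Sigma_z^{-1}$.
>
> **Output:** for a record $(x,z)$, release $A_zx$ plus independent noise with law $\mathcal N(0,\,S-A_z\Sigma_zA_z^T)$.

The output is a sample of $X^{\rm av}$ given $X_z=x$ under the Gaussian coupling with covariance $\Gamma$. It is therefore the representation of Lemma 2.1(a), and it is exactly fair. By (10), its efficiency is at least $c\delta^\omega$. By Lemma 2.1(b) and (c), its efficiency on each individual data model is also within a factor $R^2$ of the best possible under the same budget.

**Remark 5.1 (Deterministic representations).** The admissible representations in [20] are measurable functions of $(X,Z)$. Theorem 4.2 also holds for that class.

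To see this, assume $V>0$ and $\delta>0$, and run Algorithm 1 with tolerance $\delta/2$. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$. Given the group and the cube, $X$ has no atoms, so a Borel map sends its conditional law to the conditional law of $\tilde X$. The resulting deterministic $\tilde X'$ has the same joint law with the group and the cube as $\tilde X$. Hence $\tilde X'\perp Z$, and
$$\|X-\tilde X'\|_2\le\|X-\tilde X\|_2+2\varepsilon,\qquad U(\theta;\tilde X')^{1/2}\ge(\theta^TS\theta)^{1/2}-2\varepsilon\|\theta\|.$$
The second bound comes from correlating $Y_\theta$ with $\theta^T\tilde X'$. Since $S\succ0$, a small enough $\varepsilon$ gives the claim.

## A Appendix: Proof of Results in Section 2

### A.1 Proof of Lemma 2.1

(a) Take a Gaussian coupling with $\operatorname{Cov}(X^{\rm av})=S$, and draw $Z$ independently of it. Put $X=X_Z$ and $\tilde X=X^{\rm av}$. Then $\tilde X\perp Z$, and $\tilde X$ can be generated from its conditional law given $(X,Z)$. Moreover,
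$$\mathbb E(X|\tilde X)=\sum_zw_z\mathbb E(X_z|X^{\rm av})=\tilde X .$$
Both formulas follow by orthogonality.

(b) The law of $\tilde X$ is the same in every group. We may therefore draw $\tilde X$ once and then, for each $z$, draw $X_z$ from the law of $X$ given $\tilde X$ and $Z=z$. This defines a coupling. Let $S=\operatorname{Cov}(X^{\rm av})$. The distortion equals
$$\sum_zw_z\mathbb E\|X_z-\tilde X\|^2\ge\sum_zw_z\mathbb E\|X_z-X^{\rm av}\|^2=\operatorname{tr}(\Sigma-S).$$
Also $\mathbb E(X|\tilde X)=\mathbb E(X^{\rm av}|\tilde X)$, so $U(\theta;\tilde X)\le\theta^TS\theta$.

(c) By (b) and Minkowski's inequality, $U(\theta;\tilde X)\le\big(\sum_zw_z\sigma_z(\theta)\big)^2$. Equality holds when $\tilde X$ has first coordinate $\theta^TX/\sigma_Z(\theta)$ and all other coordinates zero. The comparison with $\theta^T\Sigma\theta$ follows from Jensen's inequality and the bound on the spread. ∎

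### A.2 Proof of Lemma 2.2

(a) We have $(\bar S^{1/2}T_z\bar S^{1/2})^2=\bar S^{1/2}\Sigma_z\bar S^{1/2}$ and $\Sigma_z\preceq R^2\Sigma_{z'}$. The square root is operator monotone, so $T_z\preceq RT_{z'}$. Averaging over $z'$ gives the upper bound, and averaging over $z$ gives the lower bound.

(b) Write an arbitrary coupling as $X_z=T_z\xi_z$, where each $\xi_z\sim\mathcal N(0,\bar S)$, and let $S=\operatorname{Cov}(X^{\rm av})$. Expanding and using (2),
$$\sum_zw_z\,\mathbb E\big\langle\xi_z-X^{\rm av},\,T_z(\xi_z-X^{\rm av})\big\rangle=\operatorname{tr}\bar S-\operatorname{tr}S. \tag{11}$$
Taking all $\xi_z$ equal shows that $\bar S\in\mathcal S$. By (11), $\bar S$ is the unique maximizer of the trace. For this coupling, the construction in Lemma 2.1(a) gives $\bar X$. The formulas for the utility and the distortion follow, and the distortion is minimal by Lemma 2.1(b).

(c) Take the coupling from Lemma 2.1(b). The budget implies $\operatorname{tr}\bar S-\operatorname{tr}S\le\delta V^2$. By (11) and (a), some $z$ satisfies $\mathbb E\|\xi_z-X^{\rm av}\|^2\le R\delta V^2$. Hence
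$$U(\theta;\tilde X)^{1/2}\le\|\theta^TX^{\rm av}\|_2\le\|\theta^T\xi_z\|_2+\sqrt{R\delta}\,V\|\theta\|.$$
Since $\|\theta^T\xi_z\|_2^2=\theta^T\bar S\theta$, the proof is complete. ∎

### A.3 Proof of Lemma 2.3

For $a\ne-1$, let
$$g(a)=\int\log|\zeta-a|\,d\nu(\zeta)-\log|1+a| .$$
This function is continuous, because $\nu$ has bounded density on finitely many smooth curves. It vanishes outside $\overline\Omega$ by the mean value property. On $\Omega$ it is the Green function with pole $-1$ [15]. That function is positive and tends to zero at the boundary, since $\Omega$ is simply connected.

Thus $g\ge0$ everywhere, and $g=0$ outside $\Omega$, in particular on $[0,\infty)$. If $\psi(-1)=0$, there is nothing to prove. Otherwise, factoring $\psi$ gives
$$\int\log|\psi|\,d\nu-\log|\psi(-1)|=\sum_{\text{zeros }a}g(a)-\sum_{\text{poles }a}g(a)\ge0 .$$
∎
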